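\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ct}{\mathsf{H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newenvironment{procedure}[1]{\par\medskip\noindent\begin{minipage}{\linewidth}\textbf{#1}\par\smallskip}{\end{minipage}\par\medskip}

\title{Nash Directions and Risk Budgets at the Optimal Sample Size}
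\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nash multi-task learning and risk budgeting obtain their weights from the same equation. Its matrix has to be estimated, and the usual practice is to solve the equation for the sample estimate. We show that with $m$ tasks or assets this practice can waste a factor of $\sqrt m/\log m$ in sample size. An asset that should receive half of the capital can receive almost none of it until there are about $m^{3/2}$ observations.

How much data is really needed? We give estimators and matching lower bounds, with no assumption on the spectrum of the matrix. For independently sampled tasks with a given ratio of noise to gain, a batch of size polylogarithmic in $m$ gives every task nearly its exact bargaining gain. The bias of the direction falls faster than any power of the batch size. For $n\gg m\log m$ Gaussian returns, the minimax value of the largest relative error in the risk parity weights is $(1+o(1))\sqrt{m\log m/(2n)}$. When every asset has correlation at least $\rho$ with the target portfolio, $\rho^{-2}$ replaces the number of assets in the sample size, up to logarithms.
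\end{abstract}

\tableofcontents

\section{Introduction}

How many samples does a bargaining step need? A training step is computed from a minibatch. A portfolio is computed from a finite history of returns. Nash multi-task learning (Nash-MTL) and risk budgeting each make a promise to every participant, so a good estimate has to be accurate for all tasks or assets at once.

Zhao \cite{zhao} shows that the two methods share the equation
\begin{equation}\label{eq:central}
 Qa=b/a,\qquad a\in\R^m_{++}.
\end{equation}
Here $b$ holds the budgets, and $Q$ is the Gram matrix of the gradients or the covariance of the returns. The \emph{plug-in estimate} solves \eqref{eq:central} after replacing the gradients or the covariance by sample averages. The reciprocal then turns the fluctuation of each weight into a small bias. We show that a single task can be exposed to the sum of all these biases and lose almost its entire gain.

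\paragraph{Estimating the weights.}
The loss can be avoided. We average the observations with fixed complex coefficients, solve \eqref{eq:central} in a convex region of $\mathbb C^m$, and take real parts. The table gives the sample sizes for relative error $\delta$ in every coordinate. The number $\nu$ bounds the ratio of each task's gradient noise to its gain, and $\rho$ is the least correlation of an asset with the target portfolio.
\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
Target & Plug-in can require & Sufficient & Necessary\\\midrule
Task gains & $\Omega(\nu^2\sqrt m)$ & $O(\nu^2\delta^{-2}K+K^3)$ & $\Omega(\nu^2\delta^{-2}\log m)$\\
Risk parity weights & $\Omega(m^{3/2})$ & $(\frac12+o(1))\delta^{-2}m\log m$ & $(\frac12-o(1))\delta^{-2}m\log m$\\
Risk contributions & not studied & $O(\rho^{-2}\delta^{-2}K+K^3)$ & $\Omega(\rho^{-2}\delta^{-2}\log m)$\\\bottomrule
\end{tabular}
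\end{center}
Here $K$ is of order $\log(mn)$ for sample size $n$. The first and third rows match up to constants when $\nu/\delta$, respectively $1/(\rho\delta)$, lies between $\log m$ and a power of $m$. The second row concerns Gaussian returns as $m\to\infty$ and $\delta\to0$.

\paragraph{Relation to existing work.}
Navon et al.\ \cite{navon} introduce Nash-MTL, and Spinu \cite{spinu} computes portfolios from \eqref{eq:central}. Zhao \cite[Section 6]{zhao} gives deterministic perturbation bounds and leaves open their application to a sampling scheme. For portfolios, Cetingoz, Fermanian and Gu\'eant \cite{cfg} measure sampling error numerically, and Costa and Kwon \cite{costa} give a robust formulation. For tasks, the bias of the minimum-norm aggregate is analyzed in \cite{liu,chen,huang}, with bounds that decay as a power of the batch size. We know of no earlier minimax result for \eqref{eq:central}.

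General methods reduce the bias of smooth functionals \cite{kolt,chang} and of estimating equations \cite{lin}. Their bounds are informative when the target is smooth on the scale of the whole sampling error, which fails here. A change of operator norm $m^{-1/2}$ in $Q=I$ can move a weight by a constant factor, and the sampling error is that small only for $n\gtrsim m^2$. Our results also cover cases with far more unknown weights than observations.

Several ingredients are borrowed. Removing Gaussian bias with imaginary noise is due to Stefanski \cite{stef} and Novick and Stefanski \cite{novick}. Our coefficients come from the zeros of the truncated exponential series, which were studied by Szeg\H{o} \cite{szego} and serve as complex step sizes in \cite{ost}. The martingale argument imitates the classical fact that a holomorphic function of complex Brownian motion has no drift. The lower bounds use independent signs, as in Korostelev \cite{koro}.

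\paragraph{Roadmap.}
Section~\ref{sec:models} states the two sampling models and the estimators. Section~\ref{sec:blocks} follows a solution of \eqref{eq:central} while the sampling error is added one block at a time. Sections~\ref{sec:nash} and~\ref{sec:risk} apply this construction to gradients and to returns. Section~\ref{sec:lower} proves the lower bounds for all estimators, and Section~\ref{sec:plugin} proves the larger ones for the plug-in estimate.

\section{The two estimation problems}\label{sec:models}

\subsection{Notation and the sampling models}
Let $G=[g_1,\ldots,g_m]\in\R^{p\times m}$ and $Q=G^\top G$. We assume that $G$ has no nonzero nonnegative null vector. This holds exactly when \eqref{eq:central} has a solution $a_\star$, which is then unique \cite[Theorem 3.2]{zhao}. Scaling $b$ only scales $a_\star$, so we take $\sum_ib_i=1$ unless stated otherwise. Put
\[
 v=Ga_\star,\qquad \gamma_i=g_i^\top v=\frac{b_i}{a_{\star,i}},\qquad
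 \rho_i=\frac{\gamma_i}{\norm{g_i}},\qquad \rho=\min_i\rho_i,\qquad
 w_\star=\frac{a_\star}{\one^\top a_\star}.
\]
The unit vector $v$ is the Nash direction, and $\gamma_i$ is the gain of task $i$. For a covariance $Q$, the vector $w_\star$ is the risk-budgeting portfolio and $\rho_i$ is its correlation with asset $i$. The residual $\mathcal R(a)=\max_i|a_i(Qa)_i/b_i-1|$ measures the error in the true risk contributions.

Products and quotients of vectors are componentwise. The symbol $\top$ never conjugates, while $\ct$ denotes the conjugate transpose. Unmarked norms are Euclidean or spectral.

\begin{assumption}[Sampled gradients]\label{ass:grad}
The budgets are $b_i=1/m$. For each task we observe identically distributed vectors $Y_{i,1},\ldots,Y_{i,n}$ with mean $g_i$. All $mn$ observations are independent, and $\norm{Y_{i,j}-g_i}\le\nu\gamma_i$ for some $\nu\ge1$.
\end{assumption}

\begin{assumption}[Sampled returns]\label{ass:ret}
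We observe independent copies $X_1,\ldots,X_n$ of a centered vector $X$ with covariance $Q$. For all $y\in\R^m$ and $q\ge2$, it satisfies $\norm{y^\top X}_{L^q}\le\kappa\sqrt q\,\norm{y^\top X}_{L^2}$. We write $\widehat Q=n^{-1}\sum_jX_jX_j^\top$.
\end{assumption}

Constants $c,C>0$ may change between lines. They are absolute, except that they may depend on $\kappa$. The estimators use an integer block length $K\ge2$ with
\begin{equation}\label{eq:K}
 K\ge\log(mn),\qquad n\ge K^3,\qquad K\text{ divides }n.
\end{equation}
The last condition is arranged by discarding fewer than $K$ observations.

\subsection{Averages with vanishing moments}
Call a complex random vector $Z$ with $K$ finite moments \emph{$K$-null} if $\E f(Z)=0$ for every homogeneous polynomial $f$ of degree $1,\ldots,K$. Polynomials here do not involve conjugates. Define $\omega_1,\ldots,\omega_K$ by
\begin{equation}\label{eq:omega}
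 \prod_{j=1}^K(1+\omega_j\zeta)=\sum_{k=0}^K\frac{\zeta^k}{k!},
\end{equation}
and extend the sequence with period $K$. For instance, $K=2$ gives $(1\pm\sqrt{-1})/2$.

\begin{lemma}[The coefficients]\label{lem:omega}
We have $\sum_{j\le K}\omega_j=1$ and $|\omega_j|\le4/K$. If $Y_1,\ldots,Y_K$ are independent copies of a centered real vector with $K$ finite moments, then $\sum_j\omega_jY_j$ is $K$-null.
\end{lemma}
\begin{proof}
For $|\zeta|\le K/4$, the right side of \eqref{eq:omega} differs from $e^\zeta$ by at most $4^{-K}e^K<e^{-K/4}\le|e^\zeta|$. It has no zero in this disc, so $|\omega_j|\le4/K$. Its logarithm is $\zeta+O(\zeta^{K+1})$, which gives $\sum_j\omega_j=1$ and $\sum_j\omega_j^k=0$ for $2\le k\le K$. The $k$th cumulant tensor of $\sum_j\omega_jY_j$ is $\sum_j\omega_j^k$ times that of $Y_1$. Thus the cumulants of orders $1,\ldots,K$ vanish, and so do the moments of those orders.
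\end{proof}

\subsection{Choosing a complex root}
Let $\widetilde Q$ be complex symmetric, and let $\lambda\in\R^m_+$ satisfy
\begin{equation}\label{eq:lambda}
 \re\widetilde Q+\diag(\lambda)\succeq0 .
\end{equation}
We look for a zero of $\Psi(a)=\widetilde Qa-b/a$ in the convex set
\[
 \mathcal A(\lambda)=\{a\in\mathbb C^m: a_i\ne0,\ |\arg a_i|\le\pi/6,\ \lambda_i|a_i|^2\le b_i/4\ \text{ for all }i\}.
\]

\begin{lemma}[Monotonicity]\label{lem:unique}
For $a,a'\in\mathcal A(\lambda)$,
\[
 \re\,(a-a')^\ct\bigl(\Psi(a)-\Psi(a')\bigr)\ge\frac14\sum_i\frac{b_i|a_i-a_i'|^2}{|a_ia_i'|}.
\]
In particular, $\Psi$ has at most one zero in $\mathcal A(\lambda)$.
\end{lemma}
\begin{proof}
With $y=a-a'$, the left side is $y^\ct(\re\widetilde Q)y+\sum_ib_i|y_i|^2\re(1/(a_ia_i'))$. The first term is at least $-\sum_i\lambda_i|y_i|^2$, and $\lambda_i\le b_i/(4|a_ia_i'|)$. The angle condition gives $\re(1/(a_ia_i'))\ge1/(2|a_ia_i'|)$.
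\end{proof}

On a compact convex subset of $\mathcal A(\lambda)$ containing the zero, $\Psi$ is therefore strongly monotone and Lipschitz. Small projected steps along $-\Psi$ converge linearly to the zero.

\begin{procedure}{Algorithm 1. A Nash direction from sampled gradients}
\begin{enumerate}[leftmargin=*]
\item Form $\widetilde g_i=(K/n)\sum_j\omega_jY_{i,j}$, collect these columns in $\widetilde G$, and set $\widetilde Q=\widetilde G^\top\widetilde G$.
\item With $\lambda_i=m\norm{\im\widetilde g_i}^2$, find the zero $\widetilde a$ of $\Psi$ in $\mathcal A(\lambda)$.
\item Return $\widehat a=\re\widetilde a$ and $\widehat v=\re(\widetilde G\widetilde a)$. If there is no zero, return $\widehat a=b$ and $\widehat v=0$.
\end{enumerate}
\end{procedure}
Condition \eqref{eq:lambda} holds here by Cauchy--Schwarz, since
\begin{equation}\label{eq:realpart}
 y^\ct(\re\widetilde Q)y=\norm{(\re\widetilde G)y}^2-\norm{(\im\widetilde G)y}^2 .
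\end{equation}

\begin{procedure}{Algorithm 2. A portfolio from sampled returns}
\begin{enumerate}[leftmargin=*]
\item For each shift $s=1,\ldots,K$, form $\widetilde Q=(K/n)\sum_j\omega_{j+s}X_jX_j^\top$. Set $\lambda_i=\mu\widehat Q_{ii}/b_i$ with the least $\mu\ge0$ satisfying \eqref{eq:lambda}, and find the zero $\widetilde a^{(s)}$ of $\Psi$ in $\mathcal A(\lambda)$.
\item Set $\widehat a=K^{-1}\sum_s\re\widetilde a^{(s)}$, or $\widehat a=b$ if a zero is missing. Return $\widehat w=\widehat a/(\one^\top\widehat a)$.
\end{enumerate}
\end{procedure}
Neither algorithm needs to know $\nu$, $\rho$ or $\kappa$.

\section{From one block to the whole sample}\label{sec:blocks}

Why should the complex equation have a root near $a_\star$? The whole sampling error is too large for a Taylor expansion, but the error of one block is small enough. We start at the true matrix and add the blocks in turn. Each block moves the root by an amount whose mean is almost zero, so every weight behaves like a martingale. This path is used only in the proofs.

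\subsection{Relative coordinates}
Fix a number $D\ge\min\{1/b_{\min},\rho^{-2}\}$, and note that $D\ge1$. Give $\mathbb C^m$ the inner product with norm $\norm x_b^2=\sum_ib_i|x_i|^2$. Define
\[
 V=G\diag(a_\star),\quad V^\dagger=\diag(b)^{-1}V^\top,\quad M=V^\dagger V,\quad H=I+M,\quad \Pi=VH^{-1}V^\dagger .
\]
The matrix $V^\dagger$ is the adjoint of $V$. Its $i$th row is $g_i^\top/\gamma_i$, which has length $1/\rho_i$. Also $V\one=v$, $M\one=\one$, and $0\preceq\Pi\preceq I$. Put
\[
 |x|_H^2=\norm x_b^2+\norm{Vx}^2,\qquad \norm x_*=\max\{\norm x_\infty,\sqrt D\,|x|_H\}.
\]
Thus $\norm\one_*=\sqrt{2D}$. We also write $\norm\cdot_*$ for the induced norms of matrices and linear functionals.

\begin{lemma}[Two resolvent bounds]\label{lem:norm}
For $y\in\mathbb C^m$ and $u\in\mathbb C^p$,
\[
 \norm{H^{-1}y}_*\le\norm y_\infty+\sqrt D\norm y_b,\qquad \norm{H^{-1}V^\dagger u}_*\le\sqrt D\norm u .
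\]
In particular, if $|y_i|\le\alpha|x_i|$ for all $i$, then $\norm{H^{-1}y}_*\le2\alpha\norm x_*$.
\end{lemma}
\begin{proof}
We have $|H^{-1}y|_H\le\norm y_b$ and $|H^{-1}V^\dagger u|_H=\norm{\Pi^{1/2}u}\le\norm u$. It remains to bound the largest coordinates. If $D\ge1/b_{\min}$, use $\norm x_\infty\le\sqrt D|x|_H$. If $D\ge\rho^{-2}$, apply $\norm{V^\dagger u}_\infty\le\sqrt D\norm u$ in the identities $H^{-1}y=y-V^\dagger VH^{-1}y$ and $H^{-1}V^\dagger=V^\dagger(I+VV^\dagger)^{-1}$.
\end{proof}

Write $a=a_\star(\one+x)$ and $E=H^{-1}\diag(a_\star/b)(\widetilde Q-Q)\diag(a_\star)$. With $\varphi(x)=x^2/(\one+x)$, we have $\one/(\one+x)=\one-x+\varphi(x)$. The equation $\widetilde Qa=b/a$ therefore becomes
\begin{equation}\label{eq:fixed}
 x=-E(\one+x)+H^{-1}\varphi(x).
\end{equation}
Let $\epsilon_0=1/100$. For $\epsilon\le\epsilon_0$, an \emph{$\epsilon$-state} is a pair $(E,x)$ satisfying \eqref{eq:fixed} with $\norm E_*\le\epsilon$ and $\norm x_\infty\le\epsilon$. The norm $\norm x_*$ is allowed to be large.

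\subsection{The effect of one block}
For $z\in\mathbb C^m$, measure an increment $F$ of the matrix $E$ by
\[
 \mathcal N_z(F)=\norm F_*+\norm{Fz}_*+\norm{F\one}_* .
\]

\begin{lemma}[Local continuation]\label{lem:local}
Let $(E,x)$ be an $\epsilon$-state. Put $z=\one+x$ and $J=I+E-H^{-1}\diag(\varphi'(x))$. Then
\[
 \norm x_*\le2\epsilon\sqrt D,\qquad \norm z_*\le2\sqrt D,\qquad \norm{J^{-1}-I}_*\le6\epsilon .
\]
On the set $\mathcal N_z(F)<\epsilon_0$ there is a holomorphic map $h=h(F)$ such that $(E+F,x+h)$ satisfies \eqref{eq:fixed}, $\norm h_*\le4\norm{Fz}_*$, and
\begin{equation}\label{eq:h}
 h=J^{-1}\bigl(-Fz-Fh+H^{-1}\psi(h)\bigr),\qquad \psi(h)=\frac{h^2}{z^2(z+h)}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:fixed} and Lemma~\ref{lem:norm}, $\norm x_*\le\epsilon\sqrt{2D}+4\epsilon\norm x_*$. This gives the first two bounds. Since $|\varphi'(x_i)|=|1-z_i^{-2}|\le2.1\epsilon$, we have $\norm{J-I}_*\le5.2\epsilon$, which gives the third.

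Subtracting the two instances of \eqref{eq:fixed} shows that the new one is equivalent to \eqref{eq:h}. On the ball $\norm h_*\le4\epsilon_0$ we have $|\psi(h)_i|\le2|h_i|^2$ and $|\partial\psi(h)_i/\partial h_i|\le0.1$. The right side of \eqref{eq:h} thus has Lipschitz constant at most $2(0.01+0.2)<1/2$. Its value at zero has norm at most $2\norm{Fz}_*$. It is a contraction of the ball, and its fixed point has the stated size. The iterates from zero are holomorphic in $F$ and converge uniformly.
\end{proof}

\begin{lemma}[Cancellation of the drift]\label{lem:drift}
Let $Z$ be $K$-null. Let $f$ be a holomorphic map from an open neighborhood of zero to a finite-dimensional normed space, with $f(0)=0$. Suppose that, for a random $\Lambda\ge0$, the value $f(\zeta Z)$ is defined and has norm at most one whenever $|\zeta|\Lambda<\epsilon_0$. Then for $0<\theta\le\epsilon_0/2$,
\[
 \norm{\E[f(Z);\,\Lambda\le\theta]}\le\E(\Lambda/\theta)^K .
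\]
\end{lemma}
\begin{proof}
Let $f_k$ be the homogeneous Taylor term of degree $k$ at zero. Cauchy's estimate in $\zeta$ gives $\norm{f_k(Z)}\le(\Lambda/\epsilon_0)^k\le2^{-k}(\Lambda/\theta)^k$. Since $\E f_k(Z)=0$ for $k\le K$,
\[
 \E[f(Z);\Lambda\le\theta]=\E\Bigl[\sum_{k>K}f_k(Z);\Lambda\le\theta\Bigr]-\E\Bigl[\sum_{1\le k\le K}f_k(Z);\Lambda>\theta\Bigr].
\]
On its event, each sum has norm at most $(\Lambda/\theta)^K$.
\end{proof}

\subsection{Following the root through all blocks}
We use the following form of the Burkholder--Rosenthal inequality \cite[Theorem 4.1]{pinelis}. For scalar martingale differences $d_t$ and $K\ge2$,
\begin{equation}\label{eq:rosenthal}
 \Bigl\|\max_t\Bigl|\sum_{j\le t}d_j\Bigr|\Bigr\|_{L^K}
 \le C\sqrt K\,\Bigl\|\Bigl(\sum_t\E_{t-1}|d_t|^2\Bigr)^{1/2}\Bigr\|_{L^K}+CK\,\Bigl\|\max_t|d_t|\Bigr\|_{L^K}.
\end{equation}
With at most $e^{2K}$ terms, the last norm is at most $e^2\max_t\norm{d_t}_{L^K}$.

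\begin{proposition}[Continuation to the full sample]\label{prop:path}
Let $E_t=F_1+\dots+F_t$, $0\le t\le T$, be adapted random complex matrices. Let $mT\le e^{2K}$ and $e^{-K}\le r\le c$, and let $s_2,s_K$ satisfy $\sqrt{KT}s_2+Ks_K\le r$. Suppose that each $F=F_t$ has the following properties conditionally on the past.
\begin{enumerate}[(i),leftmargin=*]
\item $F=P(Z)$, where $Z$ is $K$-null and $P$ is a polynomial map of degree at most two with $P(0)=0$. For each $z$ with $\norm z_*\le2\sqrt D$, there is a measurable $\Lambda=\Lambda(z,Z)\ge0$ with $\norm\Lambda_{L^K}\le r$ such that $\mathcal N_z(P(\zeta Z))\le|\zeta|\Lambda$ whenever $|\zeta|\Lambda\le1$.
\item For $q\in\{2,K\}$, every functional with $\norm\ell_*\le1$, and every vector with $\norm y_*\le1$,
\[
 \sqrt D\,\norm{\ell(Fy)}_{L^q}\le s_q,\qquad \bigl\|\norm{\ell\circ F}_*\bigr\|_{L^q}\le s_q .
\]
\end{enumerate}
Suppose also that $\max_t\norm{E_t}_*\le r$ with probability at least $1-e^{-3K}$. Fix a set $\mathcal L$ of at most $2m$ functionals of norm at most one, including the coordinates. With probability at least $1-4e^{-3K}$, there is a $Cr$-state $(E_T,x)$ with
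\[
 |\ell(x)|\le Cr,\qquad |\ell(x+E_T\one)|\le Cr^2\qquad(\ell\in\mathcal L).
\]
\end{proposition}
\begin{proof}
\emph{The linear term.}
By (i), the $F_t$ are martingale differences. Apply \eqref{eq:rosenthal} to $\ell(F_t\one)$ using (ii), and then use Markov's inequality and a union bound. For an absolute $C_1\ge1$, with probability at least $1-e^{-3K}$,
\begin{equation}\label{eq:linear}
 |\ell(E_t\one)|\le C_1r\qquad(t\le T,\ \ell\in\mathcal L).
\end{equation}

\emph{The stopped path.}
Set $\epsilon=2C_1r$ and $\theta=e^6r$. Both are at most $\epsilon_0/2$ when $c$ is small. Start from $x_0=0$. Call step $t$ \emph{active} if $(E_{t-1},x_{t-1})$ is an $\epsilon$-state and all earlier steps were active with $\Lambda\le\theta$. This event is determined by the past. At an active step take $z=\one+x_{t-1}$, let $\I$ be the indicator of $\Lambda\le\theta$, and set
\[
 x_t=x_{t-1}+\I\,h(F_t),\qquad d_t=\I\,\bigl(h(F_t)+F_t\one\bigr).
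\]
At other steps set $x_t=x_{t-1}$ and $d_t=0$.

\emph{The size of an increment.}
Condition on the past at an active step, and write $x=x_{t-1}$. For a random vector $Y$, let $[Y]_q=\sup_{\norm\ell_*\le1}\norm{\ell(Y)}_{L^q}$. When $\I=1$ we have $\norm h_*\le4\theta$. Hence (ii) and Lemma~\ref{lem:local} give
\[
 [Fz]_q\le2s_q,\qquad [Fx]_q\le2\epsilon s_q,\qquad [\I Fh]_q\le4\theta s_q .
\]
For the nonlinear term, fix $\ell$ with $\norm\ell_*\le1$. By Lemma~\ref{lem:norm} and the Hahn--Banach theorem,
\[
 \ell(H^{-1}y)=\sum_i\alpha_iy_i+\sqrt D\sum_ib_i\beta_iy_i,\qquad \norm\alpha_1\le1,\quad\norm\beta_b\le1 .
\]
Use $|\psi(h)_i|\le2|h_i|^2$, with Cauchy--Schwarz in the second sum. When $\I=1$ this yields
\[
 |\ell(H^{-1}\psi(h))|\le8\theta\sum_i|\alpha_i||h_i|+8\theta\Bigl(\sum_ib_i|\beta_i|^2|h_i|^2\Bigr)^{1/2}.
\]
Each coordinate has $\norm{\I h_i}_{L^q}\le[\I h]_q$. Minkowski's inequality in $L^q$ and $L^{q/2}$ therefore gives $[\I H^{-1}\psi(h)]_q\le16\theta[\I h]_q$. Now \eqref{eq:h} implies
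\[
 [\I h]_q\le2\bigl(2s_q+4\theta s_q+16\theta[\I h]_q\bigr).
\]
The left side is finite, so $[\I h]_q\le5s_q$. From the identity
\[
 h+F\one=-(J^{-1}-I)Fz-Fx+J^{-1}\bigl(-Fh+H^{-1}\psi(h)\bigr)
\]
we conclude that $[d_t]_q\le Crs_q$ for $q\in\{2,K\}$.

\emph{The mean of an increment.}
Apply Lemma~\ref{lem:drift} to $f(Z)=h(P(Z))+P(Z)\one$. It gives $\norm{\E_{t-1}d_t}_*\le e^{-6K}$. The sum of these bounds is at most $e^{-4K}\le r^2$.

\emph{Closing the induction.}
Apply \eqref{eq:rosenthal} to $\ell(d_t-\E_{t-1}d_t)$. With probability at least $1-e^{-3K}$,
\begin{equation}\label{eq:remainder}
 |\ell(d_1+\dots+d_t)|\le C_2r^2\qquad(t\le T,\ \ell\in\mathcal L),
\end{equation}
where $C_2$ is absolute. Some active step has $\Lambda>\theta$ with probability at most $Te^{-6K}\le e^{-3K}$. Exclude this event, and assume \eqref{eq:linear}, \eqref{eq:remainder} and $\max_t\norm{E_t}_*\le r$. If the first $t$ steps are active, then $x_t=-E_t\one+d_1+\dots+d_t$ solves \eqref{eq:fixed} for $E_t$. For small $c$ it satisfies $|\ell(x_t)|\le C_1r+C_2r^2\le\epsilon$ on $\mathcal L$, so $(E_t,x_t)$ is an $\epsilon$-state. By induction all steps are active, and $x=x_T$ has the required properties.
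\end{proof}

\section{Nash directions from small batches}\label{sec:nash}

Even for a known direction, checking all $m$ gains by averaging takes about $\nu^2\log m$ samples per task. The next theorem finds the direction at essentially the same cost. Its proof reveals the tasks in random order, so the noise of one task reaches any given weight only weakly on average.

\begin{theorem}[Every task receives its gain]\label{thm:nash}
Suppose Assumption~\ref{ass:grad} and \eqref{eq:K} hold, and $n\ge C\nu^2K$. With probability at least $1-e^{-K}$, the output of Algorithm 1 satisfies
\[
 \max_i\Bigl|\frac{g_i^\top\widehat v}{\gamma_i}-1\Bigr|+\Bigl\|\frac{\widehat a}{a_\star}-\one\Bigr\|_\infty+\norm{\widehat v-v}\le C\nu\sqrt{\frac Kn}.
\]
Moreover, $\norm{\widehat v}\le2$ always, and $\norm{\E\widehat v-v}\le Ce^{-3K}$.
\end{theorem}
\begin{proof}
Take $D=m$ and $r=C_0\nu\sqrt{K/n}$ with $C_0$ large. Put $W=\sqrt m\,V$, whose columns are $g_i/(\gamma_i\sqrt m)$. Then $M=W^\top W$ and $\norm x_*^2=\norm x^2+\norm{Wx}^2$.

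\emph{Reveal the blocks in random order.}
Each task has $N=n/K$ consecutive blocks of observations. Set $W_0=W$ and $T=8mN$, so $mT\le e^{2K}$. At step $t$ choose a task $i$ uniformly and independently. Using its next unused block, form
\[
 \xi=\frac{K}{n\gamma_i\sqrt m}\sum_{j\in\text{block}}\omega_j(Y_{i,j}-g_i),\qquad Z=\xi e_i^\top,\qquad W_t=W_{t-1}+Z .
\]
Take $\xi=0$ instead if the task has no block left or if $\norm{W_{t-1}-W}>1$. Let $E_t=H^{-1}(W_t^\top W_t-W^\top W)$. Given the past, $Z$ is a mixture of $K$-null variables and hence is $K$-null. Given also $i$, Lemma~\ref{lem:omega} yields
\[
 \norm\xi\le\frac{4\nu K}{n\sqrt m}\le1,\qquad \E\norm\xi^2\le\frac{16\nu^2K}{n^2m}.
\]

\emph{Check (i) and (ii).}
We may assume $\norm{W_{t-1}-W}\le1$, since otherwise $F_t=0$. The increment is
\[
 F=P(Z)=H^{-1}(W_{t-1}^\top Z+Z^\top W_{t-1}+Z^\top Z).
\]
A functional with $\norm\ell_*\le1$ has the form $\ell(x)=u^\top Hx$ with $\norm u_*\le1$. For $\norm y_*\le1$, we have $\norm{W_{t-1}y}\le2$, and likewise for $u$. Consequently, for any $\xi$ of length at most one,
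\[
 |\ell(Fy)|\le3\norm\xi(|u_i|+|y_i|),\qquad \norm F_*\le5\norm\xi .
\]
The means of $|u_i|^2$ and $|y_i|^2$ over $i$ are at most $1/m$. Thus (ii) holds with $s_2=C\nu\sqrt{K/m}/n$ and $s_K=C\nu K/n$. Since $n\ge K^3$, these satisfy $\sqrt{KT}s_2+Ks_K\le r$. Condition (i) holds with $\Lambda=25\sqrt m\norm\xi\le100\nu K/n\le r$.

\emph{Bound the accumulated error.}
For independent centered Hilbert-space vectors with lengths at most $c_j$, some partial sum has length above $s$ with probability at most $2\exp(-s^2/(2\sum_jc_j^2))$ \cite[Theorem 3.5]{pinelis}. Apply this to each task with $c_j=4\nu/(n\sqrt m)$. With probability at least $1-e^{-3K}$, every column of every $W_t-W$ has length at most $r/(3\sqrt m)$, and $\norm{\widetilde g_i-g_i}\le r\gamma_i/3$ for all $i$. On this event $\norm{W_t-W}\le r/3$ and $\norm{E_t}_*\le r$ for all $t$.

By Chernoff's bound, some task is chosen fewer than $N$ times with probability at most $me^{-3N}\le e^{-3K}$. Outside these two events all blocks are used, and $E_T$ is the matrix $E$ associated with $\widetilde Q$.

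\emph{Identify the output.}
Any zero $\widetilde a\in\mathcal A(\lambda)$ satisfies $\norm{(\im\widetilde G)\widetilde a}\le1/2$ and $|\widetilde a^\ct\widetilde Q\widetilde a|\le\sum_ib_i=1$. By \eqref{eq:realpart}, $\widetilde v=\widetilde G\widetilde a$ has length at most $2$. Hence $\norm{\widehat v}\le2$ always.

With probability at least $1-6e^{-3K}\ge1-e^{-K}$, the events above hold and Proposition~\ref{prop:path} supplies a zero $a_\star(\one+x)$ with $\norm x_\infty\le Cr$. It lies in $\mathcal A(\lambda)$ because $\norm{\im\widetilde g_i}\le r\gamma_i/3$ and $a_{\star,i}=1/(m\gamma_i)$. By Lemma~\ref{lem:unique} it equals $\widetilde a$. The true gains are
\[
 g_i^\top\widetilde v=\frac{\gamma_i}{1+x_i}+(g_i-\widetilde g_i)^\top\widetilde v=\gamma_i(1+O(r)).
\]
Also $\widetilde v-v=Vx+(\widetilde G-G)\widetilde a$ has length $O(r)$ by Lemma~\ref{lem:local}. Taking real parts proves the first claim.

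\emph{Bound the bias.}
Let $v_t=W_t(\one+x_t)/\sqrt m$ along the path in Proposition~\ref{prop:path}, and let $\tau$ be the last active step. At an active step $\Lambda\le\theta$ always holds, and $v_t-v_{t-1}$ equals
\[
 f(Z)=\bigl(W_{t-1}h+Z(z+h)\bigr)/\sqrt m,\qquad h=h(P(Z)).
\]
For $|\zeta|\Lambda<\epsilon_0$ we have $\norm{f(\zeta Z)}\le10\epsilon_0$. Lemma~\ref{lem:drift} gives $\norm{\E v_\tau-v}\le Te^{-6K}\le e^{-4K}$. Since $\norm{W_\tau-W}\le2$ and $\norm{\one+x_\tau}_*\le3\sqrt m$, we always have $\norm{v_\tau}\le9$. Finally, $\widehat v=\re v_\tau$ outside an event of probability at most $6e^{-3K}$. This proves the bias bound.
\end{proof}

The block length may be as large as $\min\{n^{1/3},cn/\nu^2\}$. The bias then decays faster than every power of $n$, with no dependence on the parameter dimension.

The theorem also controls a training step. Suppose its error bound is a small constant, and put $d=\widehat v/(\one^\top\widehat a)$. Since $\gamma_i\ge1/(m\one^\top a_\star)$, on the stated event we have $g_i^\top d\ge\norm d^2/(2m)$ and $\norm d\ge\chi/2$. Here $\chi$ is the distance from zero to the convex hull of the true gradients. A step of size $1/(2mL)$ along $-d$ then lowers every $L$-smooth objective by at least $\chi^2/(32m^2L)$.

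\section{Risk budgets from sampled returns}\label{sec:risk}

The next bound for the weights holds for every admissible covariance, however nearly the assets hedge one another. It improves when all assets are well correlated with the portfolio, and then it allows $n$ to be much smaller than $m$.

\begin{theorem}[Weights and true risk contributions]\label{thm:risk}
Suppose Assumption~\ref{ass:ret} and \eqref{eq:K} hold. Let $D=\min\{1/b_{\min},\rho^{-2}\}$ and $n\ge CDK$. With probability at least $1-e^{-K}$, the output of Algorithm 2 satisfies
\[
 \Bigl\|\frac{\widehat a}{a_\star}-\one\Bigr\|_\infty\le C\sqrt{\frac{DK}n},\qquad \mathcal R(\widehat a)\le\frac C\rho\sqrt{\frac Kn},
\]
and
\begin{equation}\label{eq:expansion}
 \Bigl\|\frac{\widehat a-a_\star+[Q+\diag(b/a_\star^2)]^{-1}(\widehat Q-Q)a_\star}{a_\star}\Bigr\|_\infty\le\frac{CDK}n .
\end{equation}
\end{theorem}
\begin{proof}
Choose $G$ with independent rows. Then $X_j=G^\top U_j$, where $U_j$ has covariance $I$ and satisfies the same moment condition. Fix a shift $s$, and set $T=n/K$ and $r=C_0\sqrt{DK/n}$ with $C_0$ large. Define
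\[
 S_t=\frac Kn\sum_{j\in\text{block }t}\omega_{j+s}(U_jU_j^\top-I),\qquad F(S)=H^{-1}V^\dagger SV,\qquad F_t=F(S_t).
\]
The matrices $S_t$ are independent and $K$-null, and $E_T$ is the matrix $E$ associated with $\widetilde Q$.

\emph{Reduce to bilinear forms.}
Since $M_{ii}=b_i/\rho_i^2$, we have $\tr\Pi=\tr(MH^{-1})\le\min\{m,\rho^{-2}\}\le D$. The product of $VH^{-1/2}$ with its adjoint is $\Pi$. Hence each $Vy$ can be written as $\Pi^{1/2}y'$ with $\norm{y'}\le|y|_H$. If $\norm\ell_*\le1$, Lemma~\ref{lem:norm} gives $\ell(H^{-1}V^\dagger u)=\sqrt D\,u_\ell^\top u$ with $\norm{u_\ell}\le1$. Write $u_i$ for this vector when $\ell$ is the $i$th coordinate. For symmetric $S$ we obtain
\begin{equation}\label{eq:forms}
\begin{aligned}
 \ell(F(S)y)&=\sqrt D\,u_\ell^\top SVy,\qquad \norm{\ell\circ F(S)}_*\le\norm{\Pi^{1/2}Su_\ell},\\
 \norm{F(S)}_*&\le\max_i\norm{\Pi^{1/2}Su_i}+\norm{\Pi^{1/2}S\Pi^{1/2}},\\
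 \norm{F(S)y}_*&\le\sqrt D\,\bigl(\max_i|u_i^\top SVy|+\norm{\Pi^{1/2}SVy}\bigr).
\end{aligned}
\end{equation}
Let $S$ be a sum of blocks containing $n'$ observations. Each coefficient has modulus at most $4/n$, and products of sub-Gaussian variables are subexponential. For unit vectors $u,u'$, Bernstein's inequality gives
\[
 \norm{u^\top Su'}_{L^q}\le\eta_q:=C(\sqrt{qn'}+q)/n .
\]
Expand in an eigenbasis of $\Pi$ and use Minkowski's inequality in $L^{q/2}$. Bounding the spectral norm by the Frobenius norm, we get
\begin{equation}\label{eq:trace}
 \bigl\|\norm{\Pi^{1/2}Su}\bigr\|_{L^q}\le\sqrt D\,\eta_q,\qquad \bigl\|\norm{\Pi^{1/2}S\Pi^{1/2}}\bigr\|_{L^q}\le D\eta_q .
\end{equation}

\emph{Check (i) and (ii).}
For one block $n'=K$. Since $\norm{Vy}\le\norm y_*/\sqrt D$, condition (ii) holds with $s_2=C\sqrt{DK}/n$ and $s_K=C\sqrt DK/n$. Again $n\ge K^3$ gives $\sqrt{KT}s_2+Ks_K\le r$. In (i) take $\Lambda=\mathcal N_z(F_t)$. A maximum over $m\le e^K$ variables costs at most a factor $e$ in $L^K$. Thus \eqref{eq:forms} and \eqref{eq:trace} give $\norm\Lambda_{L^K}\le CDK/n\le r$.

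\emph{Bound the accumulated error.}
Now let $S=S_1+\dots+S_t$. By \eqref{eq:trace} and Markov's inequality, $\norm{\Pi^{1/2}Su_i}\le r/2$ for all $i$ and $t$, with probability at least $1-e^{-4K}$.

For the other term we use the sub-Gaussian covariance bound of Koltchinskii and Lounici \cite{kl}. Let $0\preceq\Gamma\preceq I$ have trace at most $D$, and let $\mathcal J$ be a fixed set of indices. For $\alpha\ge1$, with probability at least $1-e^{-\alpha}$,
\[
 \Bigl\|\sum_{j\in\mathcal J}\Gamma^{1/2}(U_jU_j^\top-I)\Gamma^{1/2}\Bigr\|\le C\bigl(\sqrt{n(D+\alpha)}+D+\alpha\bigr).
\]
Split the coefficients in $S$ into the positive and negative parts of their real and imaginary parts. Each part is a nonnegative combination of at most $K$ indicators of level sets, with total coefficient at most $4/n$. Over all $t$ this involves at most $4n$ fixed sets. Taking $\alpha=6K$ shows that, for any fixed such $\Gamma$, with probability at least $1-e^{-4K}$,
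\begin{equation}\label{eq:gamma}
 \max_t\norm{\Gamma^{1/2}(S_1+\dots+S_t)\Gamma^{1/2}}\le r/2 .
\end{equation}
The choice $\Gamma=\Pi$ gives $\max_t\norm{E_t}_*\le r$ with probability at least $1-e^{-3K}$.

The functionals $x\mapsto\rho\sqrt D(Mx)_i$ have norm at most one, because $|(Mx)_i|\le\norm{Vx}/\rho_i$. Include them in $\mathcal L$. Proposition~\ref{prop:path} gives a zero $a_\star(\one+x)$ of $\Psi$ with
\begin{equation}\label{eq:three}
 \norm x_\infty\le Cr,\qquad \norm{Mx}_\infty\le\frac{Cr}{\rho\sqrt D},\qquad \norm{x+E_T\one}_\infty\le Cr^2 .
\end{equation}

\emph{Identify the output.}
Write $\widetilde Q=G^\top(I+S)G$ with $S=S_1+\dots+S_T$. If $D=1/b_{\min}$, then $D\ge m\ge p$ and \eqref{eq:gamma} applies to $\Gamma=I$. It gives $\re\widetilde Q\succeq0$, so $\lambda=0$ and the zero lies in $\mathcal A(\lambda)$.

If $D=\rho^{-2}$, put $\bar a_i=b_i/(\rho\sqrt{Q_{ii}})\ge a_{\star,i}$. Let $\Gamma$ be the matrix defined like $\Pi$ with $\bar a$ in place of $a_\star$. Its trace is at most $\rho^{-2}$. For all $y$, \eqref{eq:gamma} gives
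\[
 |(Gy)^\ct S(Gy)|\le r\bigl(\norm{y/\bar a}_b^2+\norm{Gy}^2\bigr).
\]
Hence $\re\widetilde Q\succeq-r\diag(b/\bar a^2)=-r\rho^2\diag(Q_{ii}/b_i)$. By Bernstein's inequality, all ratios $\widehat Q_{ii}/Q_{ii}$ lie in $[1/2,2]$ with probability at least $1-e^{-4K}$. Then $\mu\le2r\rho^2$ and $\lambda_ia_{\star,i}^2\le4rb_i$. The zero again lies in $\mathcal A(\lambda)$.

In both cases Lemma~\ref{lem:unique} identifies the zero as $\widetilde a^{(s)}$. Over all shifts, the failure probability is at most $5Ke^{-3K}\le e^{-K}$.

\emph{Average over shifts.}
The average of $\widetilde Q$ over the shifts is $\widehat Q$, since $\sum_{j\le K}\omega_j=1$. Averaging real parts in \eqref{eq:three} gives the weight bound and \eqref{eq:expansion}. With $\bar x=\widehat a/a_\star-\one$, the relative risk contribution of asset $i$ is $(1+\bar x_i)(1+(M\bar x)_i)$. Since $\sqrt D\le1/\rho$, the residual bound follows as well.
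\end{proof}

\begin{corollary}[The leading constant]\label{cor:constant}
Take equal budgets and Gaussian returns. Let $m\to\infty$ and $n/(m\log m)\to\infty$, and use $K=\lceil\log(mn)\rceil$. For every $\varepsilon>0$, with probability tending to one uniformly over $Q$,
\[
 \Bigl\|\frac{\widehat w}{w_\star}-\one\Bigr\|_\infty\le(1+\varepsilon)\sqrt{\frac{m\log m}{2n}} .
\]
\end{corollary}
\begin{proof}
In this regime $mK/n=o(\sqrt{m\log m/n})$, and Theorem~\ref{thm:risk} applies with $D\le m$. Let $c_i^\top$ be the $i$th row of $H^{-1}V^\dagger$. By \eqref{eq:expansion}, the relative error of $\widehat a_i$ equals, up to $O(mK/n)$,
\[
 L_i=-\frac1n\sum_j\bigl[(c_i^\top U_j)(v^\top U_j)-c_i^\top v\bigr].
\]
We have $\norm{c_i}^2=m[M(I+M)^{-2}]_{ii}\le m/4$ and $c_i^\top v=1/2$. Each summand therefore has variance $\norm{c_i}^2+(c_i^\top v)^2\le(m+1)/4$. After division by $\sqrt m$, its log moment generating function at small $t$ is at most $(1+1/m)t^2/8+C|t|^3$. Chernoff's bound with $t$ of order $\sqrt{\log m/n}$ and a union bound give $\max_i|L_i|\le(1+\varepsilon/2)\sqrt{m\log m/(2n)}$ with probability tending to one. To first order, normalizing the weights subtracts $\sum_iw_{\star,i}L_i$. Its standard deviation is $O(\sqrt{m/n})$, which is of smaller order.
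\end{proof}

The variance bound is attained at $M=I$. In this sense uncorrelated assets are the hardest case.

\section{Lower bounds for every estimator}\label{sec:lower}

We hide many independent signs in the data, so that an accurate answer would reveal all of them.

\begin{theorem}[Optimality of the three rates]\label{thm:lower}
Take equal budgets and let $m\to\infty$. In each case below, every estimator meets the goal with probability tending to zero on some sequence of instances.
\begin{enumerate}[(a),leftmargin=*]
\item Returns are Gaussian, $n/(m\log m)\to\infty$, and $0<\varepsilon<1$ is fixed. The goal is $\norm{\widehat w/w_\star-\one}_\infty\le(1-\varepsilon)\sqrt{m\log m/(2n)}$.
\item Assumption~\ref{ass:grad} holds with a given $\nu\ge1$, and $n\le c\nu^2\delta^{-2}\log m$ with $0<\delta\le c$. The goal is $\max_i|g_i^\top\widehat v/\gamma_i-1|\le\delta$.
\item Returns are Gaussian, $m$ is even, and $\rho\ge\rho_0$ for a given $0<\rho_0\le1/3$. Also $n\le c\rho_0^{-2}\delta^{-2}\log m$ with $0<\delta\le1/8$. The goal is $\widehat a>0$ and $\mathcal R(\widehat a)\le\delta$.
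\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Recovering independent signs.}
Let $s_1,\ldots,s_k$ be independent uniform signs. Suppose that, given side information independent of them, each sign is observed through its own independent experiment with Bayes error at least $\eta$. The posterior is a product, so no rule recovers all signs with probability above $(1-\eta)^k$.

In the Gaussian cases the side information includes a standard normal $\xi\in\R^n$. Experiment $i$ observes $\alpha s_i\xi$ plus standard normal noise, with $0<\alpha\le1$. Its Bayes error is the normal tail probability at $\alpha\norm\xi$. If $n\alpha^2\le(2-\varepsilon)\log m$, Chebyshev's inequality gives $\alpha^2\norm\xi^2\le(2-\varepsilon/2)\log m$ with probability tending to one. Then $\eta\ge m^{-1+\varepsilon/4-o(1)}$. Recovery thus has vanishing probability when $k\ge m/\log m$.

\emph{A family near the identity.}
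Use the scale $b=\one$. For $k\le m/2$ and small $\tau>0$, put
\[
 \bar e=\frac1{m-k}\sum_{j>k}e_j,\qquad g_i=e_i+\tau s_i\bar e\quad(i\le k),\qquad g_j=e_j\quad(j>k).
\]
By uniqueness, the weights with $j>k$ have a common value $1/t$. The weight equations are
\[
 a_i(a_i+\tau s_it)=1\quad(i\le k),\qquad t-\frac1t=\frac\tau{m-k}\sum_{i\le k}s_ia_i .
\]
The last $m-k$ coordinates of $Ga$ equal $t$ and $\norm{Ga}^2=m$, so $t^2\le2$. It follows that $t=1+O(\tau k/m)$ and $a_i=1-\tau s_i/2+O(\tau^2)$.

\emph{Proof of (a).}
Take $k=\lceil m/\log m\rceil$ and $\tau=(1-\varepsilon/2)\sqrt{2m\log m/n}$. Then $mw_{\star,i}=1-\tau s_i/2+o(\tau)$ uniformly for $i\le k$. An estimate meeting the goal has $\operatorname{sign}(m\widehat w_i-1)=-s_i$ for all these $i$. The returns $X=G^\top U$ with $U$ standard normal form the Gaussian experiment above, with the last $m-k$ assets as side information and $\alpha=\tau/\sqrt{m-k}$. For large $m$ we have $n\alpha^2\le(2-\varepsilon)\log m$.

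\emph{Proof of (b).}
Take $k=\lfloor m/2\rfloor$ and $\tau=8\delta$. For $i\le k$, let an observation be $e_i+(\nu/6)\sigma\bar e$, where $\sigma$ is a sign with mean $6\tau s_i/\nu$. The other tasks have no noise. The gain along the unit Nash direction is $\gamma_i=1/(a_i\sqrt m)\ge1/(2\sqrt m)$. The noise has length at most $(\nu/3)\sqrt{2/m}\le\nu\gamma_i$, as required.

If the goal is met, $d=\sqrt m\,\widehat v$ satisfies $|\bar e^\top d-t|\le\delta t$. Hence $|d_i-a_i|\le\delta/a_i+\tau\delta t\le2\delta$, and $\operatorname{sign}(d_i-1)=-s_i$ for $i\le k$. The two laws of one task's batch have Kullback--Leibler divergence at most $Cn\delta^2/\nu^2\le\frac12\log m$. The Bretagnolle--Huber inequality gives $\eta\ge\frac14m^{-1/2}$, so $(1-\eta)^k\to0$.

\emph{Proof of (c).}
Return to $b_i=1/m$. Take $k=m/2$, $\tau=2\delta$, $\beta=3\rho_0$, and the pairs
\[
 g_i^\pm=\beta e_0\pm(e_i+\beta\tau s_ie_0)\qquad(i\le k).
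\]
Let $a>0$ have $\mathcal R(a)\le\delta$, and put $y=Ga$. Then $y_i=a_i^+-a_i^-$. The gains of pair $i$ are $\beta y_0\pm(y_i+\beta\tau s_iy_0)$. They are positive, so $y_0>0$. If $s_iy_i\ge0$, the two risk contributions would have ratio at least $(1+\tau)/(1-\tau)>(1+\delta)/(1-\delta)$. Thus $\operatorname{sign}(a_i^+-a_i^-)=-s_i$, and $a$ reveals all signs.

We check that $\rho\ge\rho_0$. At $a=a_\star$, the smaller weight of a pair has the larger gain, so $0<s_iy_i+\beta\tau y_0<\beta\tau y_0$. All gains therefore lie between $(1-\tau)\beta y_0$ and $(1+\tau)\beta y_0$. This gives
\[
 y_0\ge(1-\tau)\beta\,\one^\top a_\star\ge\frac{1-\tau}{(1+\tau)y_0},
\]
and so $y_0^2\ge3/5$. Since $\norm{g_i^\pm}\le1.61$, every correlation is at least $\beta/3=\rho_0$. Sums and differences within the pairs give the Gaussian experiment with $\alpha=\beta\tau$. For small $c$ we have $n\alpha^2\le\log m$.

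In each case the success probability averaged over the signs tends to zero. The same holds for some choice of signs.
\end{proof}

\section{Where the plug-in estimate fails}\label{sec:plugin}

Would ordinary averages have done as well? Consider two large groups whose weights acquire different biases, and one further gradient that measures the difference between the groups.

\begin{theorem}[A polynomial loss]\label{thm:plugin}
Take equal budgets and let $m\to\infty$ through odd values.
\begin{enumerate}[(a),leftmargin=*]
\item Suppose $1\le\nu^2\le n=o(\nu^2\sqrt m)$. There are instances of Assumption~\ref{ass:grad} in which the true gain of one task along the plug-in direction, divided by its Nash gain, tends to zero in probability.
\item Suppose $n/(m\log m)\to\infty$ and $n=o(m^{3/2})$. There are Gaussian returns for which one asset has $w_{\star,0}=1/2$, while its plug-in portfolio weight tends to zero in probability.
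\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The instance.}
Use $b=\one$ and $m=2k+1$. For orthonormal $e_1,\ldots,e_k,e_*$ and $1\le i\le k$, put
\[
 g_i=e_i,\qquad g_{k+i}=\frac{e_*}{\sqrt k},\qquad g_0=\pm\iota,\qquad \iota=\frac1{\sqrt k}\sum_{j\le k}e_j-e_* .
\]
Let $2\sinh\beta=\pm k^{-1/2}$, with the same sign. Substitution shows that the true weights are $a_0=1$, $a_i=e^{-\beta}$ and $a_{k+i}=e^\beta$.

\emph{Leave out one column.}
Let $\widehat G$ be an estimated gradient matrix, with plug-in weights $\widehat a$ and direction $\widehat v$. Let $a'$ and $v'$ solve the problem without column $0$, and put $\vartheta=\widehat g_0^\top v'$. Expanding $\widehat v-v'$ in the columns gives
\begin{equation}\label{eq:loo}
 \norm{\widehat v-v'}^2+\sum_{i\ge1}\frac{(\widehat a_i-a_i')^2}{\widehat a_ia_i'}=\widehat a_0\,\widehat g_0^\top(\widehat v-v').
\end{equation}
By Cauchy--Schwarz, both sides lie between $0$ and $\widehat a_0^2\norm{\widehat g_0}^2$. Therefore
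\begin{equation}\label{eq:sandwich}
 \vartheta\le1/\widehat a_0\le\vartheta+\widehat a_0\norm{\widehat g_0}^2 .
\end{equation}
All random bounds below hold with probability tending to one.

\emph{Proof of (a).}
Take $g_0=-\iota$. For $1\le i\le k$ observe $e_i\pm\nu e_*/(2\sqrt k)$ with a fair sign, and let the other tasks have no noise. Since $\gamma_i\ge1/(2\sqrt k)$ for large $k$, Assumption~\ref{ass:grad} holds. The averages are $\widehat g_i=e_i+\xi_ie_*/\sqrt k$, where the $\xi_i$ are independent and centered with variance $\tau=\nu^2/(4n)$. By hypothesis $\tau\le1/4$ and $\tau\sqrt k\to\infty$. Their mean $\bar\xi$ is thus $o(\tau)$. The direction $\sqrt ke_*+\sum_i(1/2-\xi_i)e_i$ has positive inner product with all estimated gradients, so the plug-in weights exist.

Put $t=v'_*/\sqrt k>0$. The equations without column $0$ are
\[
 v_i'=a_i'=\sqrt{1+\xi_i^2t^2/4}-\xi_it/2\quad(i\le k),\qquad t-\frac1t=\frac1k\sum_{i\le k}\xi_ia_i' .
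\]
Since $\xi_ia_i'\le\xi_i$, we get $t\le1+|\bar\xi|$. Moreover,
\[
 -\frac{\vartheta}{\sqrt k}=\frac1k\sum_{i\le k}\sqrt{1+\xi_i^2t^2/4}-t(1+\bar\xi/2).
\]
If $t\le1/2$, this is at least $1/4$. For $t>1/2$, note that $\E\xi_i^4\le3\tau^2$. By the Paley--Zygmund inequality, a fixed fraction of the $\xi_i^2$ exceed $\tau/2$. The expression is then at least $c\tau-2|\bar\xi|$. In both cases $\vartheta\to-\infty$. Now \eqref{eq:sandwich} gives $\widehat a_0\ge|\vartheta|/2$. The true gain $g_0^\top\widehat v=1/\widehat a_0$ tends to zero, whereas the Nash gain on the same scale is $1$.

\emph{An identity for (b).}
Take $g_0=\iota$ and $X=G^\top U$ with $U$ standard normal. Put $S=n^{-1}\sum_jU_jU_j^\top-I$ and $\tau=k/n$. Then $\tau\log k\to0$, $\tau\sqrt k\to\infty$, and $\norm S\le C\sqrt\tau$. We may take $\widehat G=(I+S)^{1/2}G$. It has the same kernel as $G$, so the plug-in weights exist.

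Let $u=\sum_{i\ge1}a_i'g_i$, a positive vector, and let $\bar u=(1,\ldots,1,\sqrt k)$. The equations without column $0$ read $(I+S)u=\bar u^2/u$. With $h=u-\bar u$ and $f=h^2/u\ge0$, we have $\bar u^2/u=\bar u-h+f$ and hence $(2I+S)h=f-S\bar u$. Put $y=(2I+S)^{-1}\iota$. Using $\iota^\top\bar u=0$, we obtain
\begin{equation}\label{eq:theta}
 \vartheta=\iota^\top(f-h)=(\iota-y)^\top f-2y^\top\bar u .
\end{equation}

\emph{The coefficients in \eqref{eq:theta}.}
We have $\norm{y-\iota/2}\le C\sqrt\tau$. By rotational invariance, the part of $y$ orthogonal to $\iota$ has a uniformly distributed direction in $\iota^\perp$. Its coordinates are thus at most $C\sqrt{\tau\log k/k}$ in absolute value, and $|y^\top\bar u|\le C\sqrt{\tau\log k}$. It follows that $(\iota-y)_i\ge1/(3\sqrt k)$ for $i\le k$, and $|(\iota-y)_*|\le1$.

\emph{The entries of $f$.}
Condition on the numbers $\bar u^\top U_j$. The part of $S\bar u$ orthogonal to $\bar u$ is then isotropic Gaussian in $\bar u^\perp$, with variance $(2+o(1))\tau$ in each direction. The remaining part has length of order $\sqrt\tau$ in probability. Hence $|(S\bar u)_i|\ge\sqrt\tau$ for at least $k/3$ indices $i\le k$, and $|(S\bar u)_*|\le\sqrt{\tau\log k}$.

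Pair the identity $(I+S)h+\bar uh/u=-S\bar u$ with $h$. This gives $\norm h\le2\norm{S\bar u}\le C\sqrt{k\tau}$, and so $\norm{Sh}\le C\tau\sqrt k$. Only $o(k)$ coordinates of $Sh$ can exceed $\sqrt\tau/2$ in absolute value. Since $u-\bar u^2/u=-S\bar u-Sh$, at least $k/4$ indices satisfy $|u_i-1/u_i|\ge\sqrt\tau/2$. For these,
\[
 f_i=\sqrt{4+(u_i-1/u_i)^2}-2\ge\tau/20 .
\]
In the last coordinate, $|h_*|\le|u_*-k/u_*|\le\sqrt{\tau\log k}+C\tau\sqrt k$. Thus $u_*=(1+o(1))\sqrt k$ and $f_*=o(\tau\sqrt k)$.

\emph{Conclusion of (b).}
Substituting in \eqref{eq:theta} gives $\vartheta\ge c\tau\sqrt k$. By \eqref{eq:sandwich}, $\widehat a_0\le Cn/k^{3/2}\to0$. By \eqref{eq:loo}, $\widehat a_i/a_i'\to1$ uniformly for $i\ge1$. Hence $\sum_{i\ge1}\widehat a_i\ge(1-o(1))\sqrt k\,u_*\ge k/2$. Finally, divide the return of asset $0$ by $2k\cosh\beta$. This multiplies its true and estimated weights by that number and leaves the others unchanged. Its true share becomes $1/2$, and its plug-in share is $O(n/m^{3/2})$.
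\end{proof}

Throughout the range in (b), Corollary~\ref{cor:constant} shows that Algorithm 2 recovers every weight of this portfolio with vanishing relative error.

\section{Conclusion}

Solving the sample equation exactly can give a poor Nash direction or portfolio even when the data determine a good one. The cause is the accumulation of small biases across many weights. Once these cancel, the sample size is set by the largest of $m$ first-order fluctuations, and the lower bounds show that no estimator does better.

The guarantees assume independent observations with light tails. The gradient theorem also assumes separate batches for different tasks, so it does not cover a minibatch shared by all of them. We do not know whether the requirement $n\ge K^3$ can be removed, or whether Theorem~\ref{thm:plugin} gives the exact worst case for the plug-in estimate.

\section{Disclosure}
This manuscript and its proofs were produced by an AI system. They have not been independently reviewed, and no numerical experiments were run.

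\end{document}
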